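# A Short Proof of Finite Termination for a Cutting Plane Method on Measure Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** S.Y. Wu proposed an explicit cutting plane algorithm for convex quadratic programs on measure spaces and proved that it terminates under seven conditions on the iterates. We give a short proof of his theorem from complementary slackness and uniform continuity. Like Wu, we assume that the subproblems are solvable without a duality gap. We use three of his conditions: the values decrease strictly, the iterates are bounded, and the distance from the inserted point to the current support tends to zero. The other four are not needed, and smooth data on intervals may be replaced by continuous data on compact metric spaces. An example shows that the distance condition cannot be deleted, even if the other six are kept.

**AMS subject classifications:** 90C20, 90C34, 90C48

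**Key words:** Quadratic programming on measure spaces, Cutting plane method, Constraint dropping, Finite termination

## 1. Introduction

Throughout, $X$ and $Y$ are compact metric spaces. We write $M(X)$ for the finite signed regular Borel measures on $X$, with the total variation norm, and $M^+(X)$ for the nonnegative ones. The data are continuous real functions $\phi$ on $X\times Y$, $g$ on $Y$, $h$ on $X$ and $f$ on $X\times X$. The kernel $f$ is symmetric, and the form

$$Q(\mu,\lambda)=\int_X\int_X f(s,t)\,d\mu(s)\,d\lambda(t)$$

satisfies $Q(\mu,\mu)\ge0$ for every $\mu\in M(X)$. For $\mu\in M(X)$ and $\nu\in M(Y)$ put

$$\bar\phi_\mu(y)=\int_X\phi(s,y)\,d\mu(s)-g(y),$$

$$\phi_{\mu,\nu}(s)=\int_Y\phi(s,y)\,d\nu(y)-\int_X f(t,s)\,d\mu(t)-h(s).$$

Wu [12] studied the following program and its dual.

**CQP**

$$\begin{aligned}&\text{Minimize}&&F(\mu)=\tfrac12Q(\mu,\mu)+\int_X h\,d\mu\\&\text{subject to}&&\bar\phi_\mu\ge0\text{ on }Y,\quad\mu\in M^+(X).\end{aligned}$$

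**DCQP**

$$\begin{aligned}&\text{Maximize}&&G(\mu,\nu)=-\tfrac12Q(\mu,\mu)+\int_Y g\,d\nu\\&\text{subject to}&&\phi_{\mu,\nu}\le0\text{ on }X,\quad\mu\in M(X),\ \nu\in M^+(Y).\end{aligned}$$

Their values are denoted by $V(CQP)$ and $V(DCQP)$.

The case $f=0$ is the general capacity problem, treated by Lai and Wu [9]. Horváth [7] approached infinite quadratic programs through potential theory. Conditions under which a cutting plane method may discard constraints go back to Topkis [11] and to Eaves and Zangwill [3]. A relaxed scheme for quadratic semi-infinite programs appears in [4].

The explicit algorithm of [12] inserts any point at which the dual constraint is violated by more than a tolerance $\delta$, and discards the points that carry no mass. The main theorem of that paper [12, Theorem 3.4] says that the algorithm stops under seven conditions, which we list in Section 3. Wu's proof, the only one we know, shows that consecutive iterates become close. It uses a formula for the decrease in value, a lemma from [9] on approximate zeros, weak\* limits, and perturbation arguments for two linear systems.

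Our proof works within a single iteration. The function $\phi_{\mu,\nu}$ vanishes on the support of $\mu$ and exceeds $\delta$ at the inserted point. For bounded iterates, that point must therefore stay a fixed distance from the support. One of Wu's conditions says that this distance tends to zero, so the run is finite.

The underlying estimate is classical. It is the usual argument for methods that keep all their cuts, found in Cheney and Goldstein [2], Kelley [8] and Blankenship and Falk [1], and surveyed in [6, 10]. The closest version that we know is the equicontinuity step of Flinth, de Gournay and Weiss [5, proof of Theorem 3.1], which concerns measures on nested grids. Our contribution is to observe that this estimate suffices for Wu's theorem, although points are discarded.

Section 2 proves the estimate. Section 3 deduces the theorem, shows that the distance condition cannot be deleted, and considers the limit $\delta\to0$. No result of [12] is used in the proofs.

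## 2. An estimate for the discretized CQP

Let $T\subset X$ be finite. The program $(QSIP_T)$ is CQP with $\mu$ concentrated on $T$. The program $(DQSIP_T)$ is DCQP with $\mu$ concentrated on $T$ and with $\phi_{\mu,\nu}\le0$ required only on $T$. We call $(\mu,\nu)$ an *optimal pair on $T$* if $\mu$ solves $(QSIP_T)$, $(\mu,\nu)$ solves $(DQSIP_T)$, and $F(\mu)=G(\mu,\nu)$.

Expanding the definitions and applying Fubini's theorem gives, for $\lambda,\mu\in M(X)$ and $\nu\in M(Y)$,

$$F(\lambda)-G(\mu,\nu)=\tfrac12Q(\lambda-\mu,\lambda-\mu)+\int_Y\bar\phi_\lambda\,d\nu-\int_X\phi_{\mu,\nu}\,d\lambda.\tag{1}$$

In particular, weak duality holds for both pairs of programs.

For $\rho\ge0$, let $\omega(\rho)$ be the supremum of the quantities

$$|\phi(s,y)-\phi(s',y)|,\qquad|f(t,s)-f(t,s')|,\qquad|h(s)-h(s')|$$

over $y\in Y$ and $t,s,s'\in X$ with $\operatorname{dist}(s,s')\le\rho$. By uniform continuity, $\omega(\rho)\to0$ as $\rho\to0$.

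**LEMMA 2.1.** *Let $(\mu,\nu)$ be an optimal pair on $T$, and let $\mu(\{x\})>0$. If $\operatorname{dist}(z,x)\le\rho$, then*

$$\phi_{\mu,\nu}(z)\le(\|\mu\|+\|\nu\|+1)\,\omega(\rho).$$

*Proof.* Taking $\lambda=\mu$ in (1), we get

$$0=\int_Y\bar\phi_\mu\,d\nu+\sum_{s\in T}\bigl(-\phi_{\mu,\nu}(s)\bigr)\,\mu(\{s\}).$$

Feasibility makes every term nonnegative, so $\phi_{\mu,\nu}(x)=0$. Hence

$$\begin{aligned}\phi_{\mu,\nu}(z)={}&\int_Y[\phi(z,y)-\phi(x,y)]\,d\nu(y)\\&-\int_X[f(t,z)-f(t,x)]\,d\mu(t)-[h(z)-h(x)].\end{aligned}$$

Each bracket is at most $\omega(\rho)$ in absolute value. □

## 3. Finite termination of the explicit algorithm

The following is Algorithm 2 of [12]. As in that paper, we assume that each set $T_k$ it produces admits an optimal pair.

**Algorithm:**

*Step 0.* Fix $\delta>0$ and a nonempty finite set $T_1\subset X$, and put $k=1$. (Wu starts from a single point.)

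*Step 1.* Compute an optimal pair $(\mu^k,\nu^k)$ on $T_k$. Put

$$V_k=F(\mu^k),\qquad\phi_k=\phi_{\mu^k,\nu^k},\qquad E_k=\{s\in T_k:\mu^k(\{s\})>0\}.$$

*Step 2.* If $\phi_k\le\delta$ on $X$, stop. Otherwise choose any $z_k\in X$ with $\phi_k(z_k)>\delta$.

*Step 3.* Put $T_{k+1}=E_k\cup\{z_k\}$, increase $k$ by one, and return to Step 1.

Write $E_k=\{x_1^k,\dots,x_{m_k}^k\}$. If $V_{k+1}<V_k$, then $z_k\in E_{k+1}$, since otherwise $\mu^{k+1}$ would be feasible for $(QSIP_{T_k})$. In this case Wu lists the inserted point last, and so do we:

$$x^{k+1}_{m_{k+1}}=z_k.\tag{2}$$

Wu's theorem is stated for intervals $X,Y$, for $C^\infty$ data, and for measures $\nu^k$ with finite supports $\{y_1^k,\dots,y_{n_k}^k\}$. Its conclusion is that the algorithm stops after finitely many iterations. We keep his labels for the hypotheses. The three that we use are:

- **(A1)** $V_{k+1}<V_k$ for each $k$.
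- **(A2)** $\|\mu^k\|+\|\nu^k\|\le M^*$ for each $k$, where $M^*$ is a constant.
- **(A5)** There are an index $\bar N$ and numbers $\delta_k\to0$ such that, for $k\ge\bar N$, the point $x^k_{m_k}$ lies within $\delta_{k-1}$ of a point of $E_{k-1}$.

The other four are recorded only for comparison:

- **(A3)** Each atom of $\nu^k$ has mass at least $\delta$.
- **(A4)** For large $k$, the $n_k\times m_k$ matrix with entries $\phi(x_i^k,y_j^k)$ has a minor of order $n_k$ exceeding $\delta$ in absolute value. After the rows with entries $\partial_y\phi(x_i^k,y_j^k)$ are appended, it has such a minor of order $m_k$.
- **(RA)** For a fixed $\delta^*>0$, each $\bar\phi_{\mu^k}$ has finitely many zeros, all of order less than $M^*$. Within $\delta^*$ of a zero of order $i$, its $i$th derivative keeps its sign and has absolute value in $[\delta^*,M^*]$. Its nonzero local extreme values have absolute value at least $\delta^*$.
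- **(b)** $\phi_{k+1}\le-\delta$ on $T_{k+1}\setminus\bigl(E_{k+1}\cup\{x^k_{m_{k+1}}\}\bigr)$.

The next theorem contains [12, Theorem 3.4].

**THEOREM 3.1.** *Let $X,Y$ be compact metric spaces, let the data be as in Section 1, and let $\delta>0$. If a run of the algorithm satisfies (A1), (A2) and (A5), then it stops after finitely many iterations.*

*Proof.* Choose $\rho>0$ with $(M^*+1)\,\omega(\rho)\le\delta$, and then choose $k\ge\bar N$ with $\delta_k\le\rho$. Suppose the algorithm has not stopped by the end of iteration $k$. By (2) and (A5), the point $z_k$ lies within $\rho$ of some $x\in E_k$. Step 2, Lemma 2.1 and (A2) now give

$$\delta<\phi_k(z_k)\le(M^*+1)\,\omega(\rho)\le\delta,$$

a contradiction. □

The proof bounds the number of iterations by the first $k\ge\bar N$ with $\delta_k\le\rho$. Condition (A1) serves only to justify the labelling (2). Under (A2) alone, the same inequality shows that every inserted point $z_k$ is at distance more than $\rho$ from $E_k$.

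This also shows how strong (A5) is. A finite run satisfies it vacuously, so under (A1) and (A2) it is equivalent to termination. One may ask whether the four unused conditions could take its place. They cannot.

**EXAMPLE 3.2.** *There are $C^\infty$ data on intervals for which, given any $\delta\in(0,1)$, the algorithm has an infinite run satisfying (A1)–(A4), (RA) and (b).*

Let $X=[0,5]$ and $Y=[-1,3]$. For $j=0,1,2$, choose a smooth function $\chi_j\ge0$ that equals $1$ on $[2j,2j+1]$ and $0$ on the other two such intervals. Put

$$q_0=y^2(y-1)^2,\qquad q_1=(y-1)^2(y-2)^2,\qquad q_2=(y-2)^2y^2,$$

and take $f=0$, $g=1$,

$$\phi(s,y)=1+\sum_{j=0}^2\chi_j(s)q_j(y),\qquad h(s)=1+\sum_{j=0}^2\chi_j(s)(s-2j)^2.$$

Let $j_k\in\{0,1,2\}$ be the residue of $k$ modulo $3$, and put $s_k=2j_k+1/k$ and $v_k=1+1/k^2$. Then $h(s_k)=v_k$ and $\phi(s_k,\cdot)=1+q_{j_k}$. Moreover,

$$q_{j_{k-1}}(j_k)=q_{j_k}(j_k)=0,\qquad q_{j_{k+1}}(j_k)\ge1.$$

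Let $\mu^k$ be the unit mass at $s_k$, and let $\nu^k$ be the mass $v_k$ at $j_k$. We have $\bar\phi_{\mu^k}=q_{j_k}\ge0$ and $F(\mu^k)=G(\mu^k,\nu^k)=v_k$. Also,

$$\phi_k(s_k)=0,\qquad\phi_k(s_{k+1})\ge2v_k-v_{k+1}>1,$$

and $\phi_k(s_{k-1})=v_k-v_{k-1}<0$ for $k\ge2$. By weak duality, $(\mu^k,\nu^k)$ is an optimal pair on $T_k$, where $T_1=\{s_1\}$ and $T_k=\{s_{k-1},s_k\}$ for $k\ge2$. Step 2 permits the choice $z_k=s_{k+1}$, so these pairs form an infinite run.

Conditions (A1)–(A3) hold because $v_k$ decreases strictly and $1<v_k\le2$. Condition (A4) holds because $m_k=n_k=1$ and $\phi(s_k,j_k)=1$. Condition (RA) holds, with $M^*$ large and $\delta^*$ small, because $\bar\phi_{\mu^k}$ is always one of three fixed polynomials, each with two double zeros and no others. Finally, the set in (b) is empty. □

We close with the quality of the output. The following statement contains [12, Theorem 3.6] and dispenses with the weak\* continuity assumption on $Q$ made there. The compactness step in its proof is Wu's.

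**THEOREM 3.3.** *Let $\varepsilon_i\to0$ be positive numbers. Suppose that the algorithm, run with $\delta=\varepsilon_i$, stops at a pair $(\mu_i,\nu_i)$ of value $W_i$. Then every $\lambda$ feasible for CQP satisfies*

$$V(CQP)\le W_i\le F(\lambda)+\varepsilon_i\lambda(X),\tag{3}$$

*and $W_i\to V(CQP)$. If $\|\mu_i\|+\|\nu_i\|$ is bounded, this limit also equals $V(DCQP)$.*

*Proof.* The first inequality holds because $\mu_i$ is feasible for CQP. The second follows from (1), since $W_i=G(\mu_i,\nu_i)$ and $\phi_{\mu_i,\nu_i}\le\varepsilon_i$ on $X$. Letting $i\to\infty$ and then taking the infimum over $\lambda$ gives $W_i\to V(CQP)$.

If the pairs are bounded, pass to a subsequence converging weak\* to nonnegative measures $(\mu,\nu)$. Then $\phi_{\mu_i,\nu_i}\to\phi_{\mu,\nu}$ pointwise, so $(\mu,\nu)$ is feasible for DCQP. Positive semi-definiteness gives

$$Q(\mu_i,\mu_i)\ge2Q(\mu_i,\mu)-Q(\mu,\mu),$$

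and the right side tends to $Q(\mu,\mu)$. Hence

$$V(DCQP)\ge G(\mu,\nu)\ge\lim_i W_i=V(CQP).$$

Weak duality gives the reverse inequality. □
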